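# The maximum point of the parametric complexity of the multinomial model class with a lower bound on the counts

Claude

*Autonomous unpublished manuscript*

## Abstract

When a clustering of $n$ points into $k$ nonempty clusters is encoded with the normalized maximum likelihood (NML) distribution, the normalizing sum $C_1(k,n)$ first increases and then decreases with $k$. Luosto, Kontkanen and Luosto proved that the maximum is at $\lfloor n/4\rfloor+1$ or $\lceil n/4\rceil+1$, and conjectured that the first value is always correct. We prove the conjecture and show that the maximum point is unique. We then treat the sum $C_r(k,n)$ that arises when every cluster must contain at least $r$ points. For all $r\ge1$ and $n\ge r$, this sum is strictly log-concave in $k$, and its maximum is at $\lfloor (n-r+1)/\mu_r\rfloor+1$ or $\lceil (n-r)/\mu_r\rceil+1$. Here $\mu_r$ is an explicit constant, and $\mu_1=4$. For each $r\geq 2$ we also determine the exact maximum point for all $n$ outside a set of density zero.

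## 1. Introduction

The minimum description length principle compares model classes by the code lengths that they assign to the observed data. The code with the smallest worst-case regret is given by the normalized maximum likelihood (NML) distribution [1]. The logarithm of its normalizing sum, called the parametric complexity, is the penalty charged for a model class. To understand the resulting selection criterion, one has to know how this penalty varies with the number of parameters.

For the unrestricted multinomial model class, the normalizing sum increases with the number of categories $k$. It has a linear-time recurrence [2], a sub-linear algorithm for finite precision [3], and precise asymptotics for large alphabets [4].

In clustering, empty categories are excluded, and the resulting sum $C_1(k,n)$ is no longer monotone in $k$. Nicorici, Yli-Harja and Astola [5] derived a three-term recurrence for it, and observed from a plot that the maximum is at $k=\lfloor n/4\rfloor+1$. Luosto, Kontkanen and Luosto [6] also derived the recurrence, and deduced from it that the maximum is at $\lfloor n/4\rfloor+1$ or $\lceil n/4\rceil+1$. This determines the point when $4$ divides $n$. They stated the general formula $\lfloor n/4\rfloor+1$ as a conjecture. To our knowledge, their theorem is the strongest previous result on the question.

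We improve that theorem in two ways. First, we prove the conjecture. Second, we extend the two-point theorem from nonempty clusters to an arbitrary minimum cluster size $r$, for every sample size, and we prove strict log-concavity in $k$. The argument in [6] rests on the recurrence, which is particular to $r=1$. For general $r$ we replace it with two-sided inequalities between consecutive normalizing sums.

Section 2 gives the definitions, and Section 3 describes their use in clustering. The conjecture is proved in Section 4. In Section 5 we derive the inequalities for general $r$, and in Section 6 we use them to locate the maximum. Section 7 is a short discussion.

## 2. The NML of the multinomial model class with restricted counts

Let $r\ge1$ be an integer. Consider the sequences $c\in\{1,\dots,k\}^n$ in which each symbol $i$ occurs $n_i(c)\ge r$ times. The maximized multinomial likelihood of $c$ is $\prod_i (n_i(c)/n)^{n_i(c)}$. The NML distribution $P^{\rm NML}_{k,r}$ on these sequences is obtained by dividing it by

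$$
C_r(k,n)=\frac{n!}{n^n}\sum_{\substack{m_1+\dots+m_k=n\\ m_1,\dots,m_k\ge r}}\ \prod_{i=1}^k\frac{m_i^{m_i}}{m_i!}.
$$

This sum is positive for $1\le k\le n/r$ and zero for larger $k$.

We write $[z^j]$ for coefficient extraction, and take all coefficients with a negative index to be zero. Put

$$
F(z)=\sum_{m\ge r}\frac{m^me^{-m}}{m!}z^m,\qquad S(k,n)=[z^n]F(z)^k=\frac{n^ne^{-n}}{n!}\,C_r(k,n).
$$

For a fixed $n$, the sequences $S(\cdot,n)$ and $C_r(\cdot,n)$ are proportional. By Stirling's formula, $F$ has radius of convergence $1$ and increases from $0$ to $\infty$ on $(0,1)$.

We also use the tree function $T(z)=ze^{T(z)}$ and the standard identities (see [2, 6])

$$
B(z):=\sum_{m\ge0}\frac{m^m}{m!}z^m=\frac1{1-T(z)},\qquad zB'(z)=B(z)^2\,(B(z)-1),\tag{1}
$$

where $0^0=1$. The recurrence of [5, 6] is

$$
C_1(k+2,n)+2C_1(k+1,n)=\Big(\frac nk-1\Big)C_1(k,n),\qquad 1\le k\le n-2.\tag{2}
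$$

The definition gives $C_1(n-1,n)=2(n-1)C_1(n,n)$, so (2) also holds for $k=n-1$.

A positive sequence $(q_j)$ is *log-concave* if $q_{j+1}/q_j$ is nonincreasing, and *strictly* log-concave if this ratio is strictly decreasing. If $(q_j)_{j\ge0}$ is log-concave, then $q_{j-m}/q_j$ is nondecreasing in $j\ge0$ for each $m\ge0$.

## 3. An example application: clusters of a minimum size

Clustering criteria with free scale parameters tend to produce small spurious clusters, and one remedy is to bound the cluster sizes from below [7]. Sometimes the model itself requires such a bound. For instance, the maximum likelihood covariance matrix of a Gaussian cluster in $\mathbb R^d$ is singular unless the cluster has at least $d+1$ points.

Suppose that only clusters with at least $r$ points are admitted. A clustering into $k$ clusters corresponds to $k!$ label sequences $c$, so its NML code length given $k$ is

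$$
-\log\big(k!\,P^{\rm NML}_{k,r}(c)\big)=\sum_{i=1}^k n_i(c)\log\frac n{n_i(c)}-\log k!+\log C_r(k,n).
$$

For $r=1$ this is the code used in [5, 6]. The rest of the paper describes how the last term depends on $k$.

## 4. Maximum point of $C_1(k,n)$

**Theorem 1.** *For every $n\ge1$, the unique maximum point of $k\mapsto C_1(k,n)$ is $\lfloor n/4\rfloor+1$. Moreover, for $1\le k\le n-1$ the ratio $y=C_1(k+1,n)/C_1(k,n)$ satisfies*

$$
k(1+y)^2-\frac12\,y(1+y)\;<\;n\;\le\;k(1+y)^2-\frac{k}{2k+1}\,y(1+y).\tag{3}
$$

We first write the normalizing sum as an integral.

**Lemma 1.** *For $2\le k\le n$,*

$$
C_1(k,n)=\frac{n!}{n^n\,(k-2)!\,(n-k)!}\int_0^\infty x^{k-2}(n+x)^{n-k}e^{-x}\,dx.
$$

*Proof.* Lagrange inversion gives $[z^n]H(T(z))=[t^n]H(t)(1-t)e^{nt}$ for any power series $H$. Taking $H(t)=(t/(1-t))^k$ and using (1), we get

$$
\frac{n^n}{n!}C_1(k,n)=[t^{n-k}]\frac{e^{nt}}{(1-t)^{k-1}}=\sum_{j=0}^{n-k}\binom{k-2+j}{j}\frac{n^{n-k-j}}{(n-k-j)!}.\tag{4}
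$$

Expanding $(n+x)^{n-k}$ in the integral gives the same sum. □

The next lemma is the left inequality of (3). Its main step is the Cramér–Rao inequality for a scale parameter, a device that Gurland [8] used to bound ratios of gamma functions.

**Lemma 2.** *Let $1\le k\le n$, $y=C_1(k+1,n)/C_1(k,n)$ and $v=1+y$. Then $kv^2-vy/2\le n$, with equality only for $k=n$.*

*Proof.* If $k=n$, then $y=0$ and equality holds. If $k=n-1$, then $y=1/(2k)$ and $kv^2-vy/2=n-1/(8k^2)$.

Let $k=1<n$. Put $\pi_j=n!/(n^j(n-j)!)$ for $1\le j\le n$, and $\pi_{n+1}=0$. Since $C_1(1,n)=1$, formula (4) for $C_1(2,n)$ gives $v=\sum_{j=1}^n\pi_j$. Also $j\pi_j=n(\pi_j-\pi_{j+1})$, so $\sum_j j\pi_j=n$. Let $J$ be a positive integer-valued random variable with $\Pr(J\ge j)=\pi_j$. It is not constant, $EJ=v$, and $E[J(J+1)/2]=n$. By Jensen's inequality,

$$
v^2-vy/2=v(v+1)/2<n.
$$

It remains to treat $2\le k\le n-2$. Put $a=k-1$ and $d=n-k$. Let $X$ have a density on $(0,\infty)$ proportional to $h(x)=x^{a-1}(n+x)^de^{-x}$, and let $P=X/(n+X)$. Lemma 1 and (2) give

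$$
EP=\frac{ay}{d},\qquad EP^2=\frac{ak}{d(d-1)}\,\frac{C_1(k+2,n)}{C_1(k,n)}=\frac{a(d-2ky)}{d(d-1)}.
$$

Define

$$
u(x)=\frac{(xh(x))'}{h(x)}=a-x+\frac{d\,x}{n+x},\qquad U=u(X).
$$

Integration by parts gives $E[U\varphi(X)]=-E[X\varphi'(X)]$ for each of the following functions $\varphi$. The boundary terms vanish because $a\ge1$.

- With $\varphi=1$ we get $EU=0$, and hence $EX=av$.
- With $\varphi(x)=x$ we get $E[UX]=-av$.
- With $\varphi(x)=n+x$ we get $EX^2=an$, because $(n+x)u(x)=an-x-x^2$.
- With $\varphi=u$ we get
$$
EU^2=EX-d\,E[P(1-P)]=a+d\,EP^2=a\Big(2-\frac{2ky-1}{d-1}\Big).
$$

Since $EU=0$, the Cauchy–Schwarz inequality gives $(E[UX])^2\le\operatorname{Var}(X)\,EU^2$. After division by $a^2$ this reads

$$
v^2\le\big(n-av^2\big)\Big(2-\frac{2ky-1}{d-1}\Big),\tag{5}
$$

and both factors on the right are positive.

Suppose that $n\le kv^2-vy/2$. Then the first factor is at most $v(v+1)/2$. Furthermore,

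$$
1\le d-1\le k(v^2-1)-\frac{vy}2-1=\frac{(v+1)(2ky-1)}2-\frac{y^2}2.
$$

Thus $(2ky-1)/(d-1)>2/(v+1)$, and the second factor is less than $2v/(v+1)$. The product is then less than $v^2$, which contradicts (5). □

*Proof of Theorem 1.* Let $1\le k\le n-1$, $v=1+y$ and $\tilde v=1+C_1(k+2,n)/C_1(k+1,n)$. The recurrence (2) says that $n=kv+ky\tilde v$. Lemma 2 at $k+1$ says that $n\ge(k+\frac12)\tilde v^2+\frac12\tilde v$. Therefore

$$
kv(1+\tilde v)=n+k\tilde v\ge\big(k+\tfrac12\big)\tilde v(1+\tilde v),
$$

so $\tilde v\le 2kv/(2k+1)$. Substituting this into $n=kv+ky\tilde v$ gives the right inequality of (3). The left one is Lemma 2.

Both bounds in (3) are increasing functions of $y\ge0$. At $y=1$ they equal $4k-1$ and $4k-1+1/(2k+1)$. Hence $y\ge1$ implies $n>4k-1$, and $y\le1$ implies $n<4k$. It follows that $y<1$ when $n\le4k-1$, and $y>1$ when $n\ge4k$. So $C_1(k,n)$ increases strictly up to $k=\lfloor n/4\rfloor+1$ and decreases strictly from there to $k=n$. □

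## 5. Inequalities between consecutive normalizing sums

Now let $r\ge1$ be arbitrary. Write

$$
F(z)=z^rG(z),\qquad G(z)=\sum_{m\ge0}g_mz^m,\qquad Z(z)=\frac{zG'(z)}{G(z)}=\sum_{m\ge1}\zeta_mz^m.
$$

Lemma 4 below shows that $1/2\le\zeta_m<1$. Hence $Z$ is an increasing bijection from $(0,1)$ onto $(0,\infty)$, and

$$
\Lambda(x)=F\big(Z^{-1}(x)\big),\qquad x>0,
$$

is a strictly increasing function. For $r=1$, the identities (1) give $\Lambda(x)=\sqrt{1+x}-1$.

**Theorem 2.** *Let $r\ge1$ and $n\ge r$.*

*a) The sequence $C_r(k,n)$, $1\le k\le n/r$, is strictly log-concave.*

*b) If $k\ge1$ and $n\ge(k+1)r$, then*
$$
\frac{C_r(k+1,n)}{C_r(k,n)}>\Lambda\Big(\frac{n-(k+1)r+1}{k}\Big).
$$

*c) If $k\ge2$ and $n\ge(k+1)r$, then*
$$
\frac{C_r(k+1,n)}{C_r(k,n)}<\Lambda\Big(\frac{n-kr}{k-1}\Big).
$$

The coefficients of $G$ are log-convex, so the usual theorems on convolutions of log-concave sequences do not apply to them. The following lemmas show that all higher powers of $G$ nevertheless have log-concave coefficients. For related results on log-concavity in the coefficient index, see [9, 10].

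**Lemma 3.** *For $m\ge0$, let $\rho_m=g_{m+1}/g_m$ and $\eta_m=\frac12-(m+1)(1-\rho_m)$. Then $(\rho_m)$ is strictly increasing and $\rho_m<1$. The sequence $(\eta_m)$ is nonnegative and nonincreasing.*

*Proof.* We have $\rho_m=\psi(1/(m+r))$, where

$$
\psi(s)=\frac{(1+s)^{1/s}}e=\exp\Big(\int_0^1\frac{dx}{1+sx}-1\Big).
$$

The last expression shows that $\psi$ is strictly decreasing and convex on $[0,\infty)$, with $\psi(0)=1$ and $\psi'(0)=-1/2$. This proves the claims about $\rho_m$. With $s=1/(m+r)$,

$$
(m+1)(1-\rho_m)=\frac{m+1}{m+r}\cdot\frac{1-\psi(s)}{s}.
$$

The first factor is nondecreasing in $m$ and at most $1$. By convexity, the second is nondecreasing in $m$ and at most $1/2$. Both are positive, and the claims about $\eta_m$ follow. □

The proof of the next lemma uses the sign arguments of Kaluza [11] and Jurkat [12] for quotients of power series. We give them in full.

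**Lemma 4.** *a) The numbers $\zeta_m$ are positive, and $g_{m-1}/\zeta_m$ is strictly decreasing in $m\ge1$.*

*b) We have $1>\zeta_1\ge\zeta_2\ge\dots\ge1/2$.*

*Proof.* a) Write $1/G=1/g_0-\sum_{j\ge1}c_jz^j$ as a formal power series. Then $c_1=g_1/g_0^2>0$ and $Z=G\sum_j jc_jz^j$. Fix $m\ge1$, and put $\alpha_i=\rho_mg_{i-1}-g_i$. By Lemma 3, $\alpha_i>0$ for $1\le i\le m$, while $\alpha_{m+1}=0$. Thus

$$
(1-\rho_mz)G(z)=g_0-\sum_{i=1}^m\alpha_iz^i+O(z^{m+2}).\tag{6}
$$

Multiply (6) by $1/G$ and compare the coefficients of $z^{m+1}$. This gives

$$
g_0c_{m+1}=\sum_{i=1}^m\alpha_ic_{m+1-i},
$$

so all $c_j$ are positive by induction. Multiplying (6) by $\sum_j jc_jz^j$ instead gives

$$
\zeta_{m+1}-\rho_m\zeta_m=(m+1)g_0c_{m+1}-\sum_{i=1}^m(m+1-i)\alpha_ic_{m+1-i}=\sum_{i=1}^m i\,\alpha_ic_{m+1-i}>0.
$$

Since $\zeta_1=\rho_0\in(0,1)$, all $\zeta_m$ are positive. Also $\zeta_{m+1}/\zeta_m>\rho_m>g_m/g_{m-1}$, which proves a).

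b) By the definition of $\eta_m$, we have $(1-z)G'-G/2=\sum_m\eta_mg_mz^m$. Dividing by $G$, we get

$$
\zeta_1-\frac12+\sum_{m\ge1}(\zeta_{m+1}-\zeta_m)z^m=\frac1{G(z)}\sum_{m\ge0}\eta_mg_mz^m.\tag{7}
$$

Since $(\eta_m)$ is nonincreasing, it follows for $m\ge1$ that

$$
\zeta_{m+1}-\zeta_m=\frac{\eta_mg_m}{g_0}-\sum_{j=1}^mc_j\eta_{m-j}g_{m-j}\le\eta_m\Big(\frac{g_m}{g_0}-\sum_{j=1}^mc_jg_{m-j}\Big)=0.
$$

In particular $(\zeta_m)$ is bounded, so (7) holds as an identity of functions on $(0,1)$. Its right side is nonnegative there. Letting $z\to1$ gives $\lim_m\zeta_m\ge1/2$. □

The hypothesis of the following lemma is the coefficient condition that characterizes discrete self-decomposable distributions [13].

**Lemma 5.** *Let $Q(z)=\sum_j q_jz^j$ with $q_0>0$. Suppose that $zQ'/Q=\sum_{m\ge1}\kappa_mz^m$, where $\kappa_1\ge\kappa_2\ge\dots\ge0$. Then all $q_j$ are nonnegative, and the partial sums $w_j=q_0+\dots+q_j$ form a log-concave sequence.*

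*Proof.* Comparing coefficients and summing by parts, we get

$$
jq_j=\sum_{m\ge1}\kappa_mq_{j-m}=\kappa_1w_{j-1}-\sum_{m\ge1}(\kappa_m-\kappa_{m+1})w_{j-1-m}.\tag{8}
$$

The first equality gives $q_j\ge0$ by induction.

Suppose that $w_0,\dots,w_j$ is log-concave, which is vacuously true for $j=1$. Then $w_{j-m}/w_j\ge w_{j-1-m}/w_{j-1}$ for all $m\ge1$. By (8),

$$
\frac{(j+1)q_{j+1}}{w_j}\le\frac{jq_j}{w_{j-1}}.
$$

Hence $q_{j+1}/w_j\le q_j/w_{j-1}$, that is, $w_{j+1}/w_j\le w_j/w_{j-1}$. This completes the induction. □

**Lemma 6.** *a) For $k\ge1$, the coefficients of $G^k/(1-z)$ are log-concave.*

*b) For $k\ge2$, the coefficients of $G^k$ are nondecreasing and log-concave.*

*Proof.* For a), apply Lemma 5 to $Q=G^k$, for which $\kappa_m=k\zeta_m$. For b), apply it to $Q=(1-z)G^k$, for which $\kappa_m=k\zeta_m-1$. In both cases the hypothesis follows from Lemma 4b. □

*Proof of Theorem 2.* a) We use a likelihood ratio argument of the kind found in Karlin and Proschan [14]. Let $k\ge2$, and put $R(j)=S(k,j)/S(k-1,j)$ for $j\ge(k-1)r$.

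The function $R$ is nondecreasing. Indeed, for $k=2$ the numerator is nondecreasing by Lemma 6b, and the denominator is decreasing by Lemma 3. For $k\ge3$ we have

$$
R(j)=\sum_{m\ge r}S(1,m)\,\frac{S(k-1,j-m)}{S(k-1,j)},
$$

and each term is nondecreasing in $j$ by Lemma 6b.

If $n\ge kr$, then $R((k-1)r)=0<R(n)$. Therefore

$$
S(k+1,n)=\sum_{j=(k-1)r}^{n-r}S(1,n-j)\,S(k-1,j)\,R(j)<R(n)\,S(k,n).
$$

This is the inequality $S(k+1,n)S(k-1,n)<S(k,n)^2$.

b) Put $L=n-(k+1)r+1\ge1$ and $q_j=[z^j]G^k$. Choose $t\in(0,1)$ with $Z(t)=L/k$, and define

$$
\varphi_m=\frac{q_{L-m}}{q_L}-t^m,\qquad m\ge1.
$$

The first equality in (8), with $\kappa_m=k\zeta_m$, gives

$$
\sum_{m\ge1}\zeta_m\varphi_m=\frac Lk-Z(t)=0.\tag{9}
$$

Since $\varphi_m<0$ for $m>L$, some $\varphi_m$ must be positive. Let $m_0\le L$ be the largest index with $\varphi_{m_0}>0$. We claim that

$$
\varphi_m>0\quad(1\le m\le m_0),\qquad\quad \frac{q_j}{q_{j+1}}>t\quad(j\ge L-1).\tag{10}
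$$

For $k=1$, both statements hold because $q_j=g_j$ is decreasing. For $k\ge2$, the function $m\mapsto\log(t^{-m}q_{L-m}/q_L)$ is concave on $\{0,\dots,L\}$ by Lemma 6b. It vanishes at $0$ and is positive at $m_0$, which gives the first statement. In particular $q_{L-1}/q_L>t$, and log-concavity gives the second.

Let $\beta=g_{m_0-1}/\zeta_{m_0}$. By Lemma 4a, $g_{m-1}-\beta\zeta_m$ is nonnegative for $m\le m_0$ and negative for $m>m_0$. Using (9), we get

$$
\sum_{m\ge1}g_{m-1}\varphi_m=\sum_{m\ge1}(g_{m-1}-\beta\zeta_m)\varphi_m>0,
$$

because all terms on the right are nonnegative and those with $m>L$ are positive. As $S(k+1,n)=\sum_m g_{m-1}q_{L-m}$, this says that $S(k+1,n)>tG(t)\,q_L$.

Finally, (10) gives $q_L\ge t^{r-1}q_{L+r-1}=t^{r-1}S(k,n)$. Therefore

$$
\frac{S(k+1,n)}{S(k,n)}>t^rG(t)=\Lambda(L/k).
$$

c) This time put $L=n-kr\ge r$, $q_j=[z^j]G^{k-1}$ and $W(z)=G(z)^{k-1}/(1-z)=\sum_jw_jz^j$. Let $t=w_{L-1}/w_L\in(0,1)$. Then $q_L=(1-t)w_L$, and Lemma 6a gives

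$$
w_{L-j}\le t^jw_L\qquad(j\ge0),\tag{11}
$$

with strict inequality for $j>L$. By (8), Lemma 4b and (11),

$$
\frac{Lq_L}{k-1}\ge w_L\Big(\zeta_1t-\sum_{m\ge1}(\zeta_m-\zeta_{m+1})t^{m+1}\Big)=w_L(1-t)Z(t).
$$

Thus $Z(t)\le L/(k-1)$, which means that $F(t)\le\Lambda(L/(k-1))$.

The series $(1-z)G^2$ has nonnegative coefficients by Lemma 6b. Hence (11) gives

$$
S(k+1,n)=[z^{L-r}]\,(1-z)G(z)^2\,W(z)\le w_L\,t^r(1-t)G(t)^2.
$$

All coefficients of $(1-z)G$ except the constant term are negative, by Lemma 3. Since (11) is an equality for $j=0$, it also gives

$$
S(k,n)=[z^L]\,(1-z)G(z)\,W(z)>w_L\,(1-t)G(t).
$$

Dividing, we obtain $S(k+1,n)/S(k,n)<t^rG(t)=F(t)\le\Lambda(L/(k-1))$. □

## 6. Maximum point of $C_r(k,n)$

Let $\theta\in(0,1)$ be the solution of $F(\theta)=1$. Let $Y$ be a random variable with

$$
\Pr(Y=m)=\frac{m^me^{-m}}{m!}\,\theta^m,\qquad m\ge r,
$$

and denote its mean by

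$$
\mu_r=\theta F'(\theta)=r+Z(\theta).
$$

To make this constant explicit, put $x=\theta/e$ and $A(z)=\sum_{m=0}^{r-1}m^mz^m/m!$. The equation $F(\theta)=1$ says that $B(x)=1+A(x)$. By (1),

$$
T(x)=\frac{A(x)}{1+A(x)},\qquad \mu_r=A(x)\big(1+A(x)\big)^2-xA'(x).\tag{12}
$$

For $r=1$ we have $A=1$, so $\mu_1=4$. For $r=2$ we have $x\approx0.3222$ and $\mu_2\approx6.81$.

**Theorem 3.** *For all $r\ge1$ and $n\ge r$, every maximum point $k^*$ of $k\mapsto C_r(k,n)$ satisfies*

$$
\Big\lfloor\frac{n-r+1}{\mu_r}\Big\rfloor+1\;\le\;k^*\;\le\;\Big\lceil\frac{n-r}{\mu_r}\Big\rceil+1.
$$

*The two bounds differ by at most one.*

*Proof.* Write $\mu=\mu_r$. We have $\mu>r$ and $\Lambda(\mu-r)=1$.

Let $1\le k\le(n-r+1)/\mu$. Then $n-r+1>kr$, so $n\ge(k+1)r$. Also $(n-(k+1)r+1)/k\ge\mu-r$. Theorem 2b gives $C_r(k+1,n)>C_r(k,n)$, so $k$ is not a maximum point.

Now let $k\ge(n-r)/\mu+1$. If $n<(k+1)r$, then $C_r(k+1,n)=0$. Otherwise $n>r$, so $k\ge2$, and $(n-kr)/(k-1)\le\mu-r$. Theorem 2c then gives $C_r(k+1,n)<C_r(k,n)$. In either case $k+1$ is not a maximum point.

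The last statement follows from $\lceil(n-r)/\mu\rceil\le\lfloor(n-r+1)/\mu\rfloor+1$. □

We can decide between the two candidates for almost all $n$. Let $\sigma^2$ and $\tau$ be the variance and the third central moment of $Y$, and put

$$
\gamma_r=\frac12+\frac{\tau}{2\mu_r\sigma^2}-\frac{\sigma^2}{2\mu_r^2}.
$$

**Theorem 4.** *Fix $r\ge2$. For all $n$ outside a set of natural density zero, the unique maximum point of $k\mapsto C_r(k,n)$ is $\lfloor n/\mu_r+\gamma_r\rfloor$.*

*Proof.* Write $\mu=\mu_r$. The number $p_k(n)=\theta^nS(k,n)$ is the probability that $k$ independent copies of $Y$ sum to $n$. The variable $Y$ is integer-valued, has maximal span $1$, and has moments of all orders. The local Edgeworth expansion [15, Chapter VII, Theorem 13] therefore gives, with $s=(n-k\mu)/(\sigma\sqrt k)$,

$$
\sigma\sqrt{2\pi k}\;p_k(n)=e^{-s^2/2}\Big(1+\frac{\tau(s^3-3s)}{6\sigma^3\sqrt k}+\frac{D(s)}k\Big)+o(1/k)
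$$

as $k\to\infty$, uniformly in $n$. Here $D$ is a polynomial that depends only on the distribution of $Y$. When $\Delta=n-k\mu$ stays bounded, the right side equals

$$
1+\frac1k\Big(D(0)-\frac{\Delta^2}{2\sigma^2}-\frac{\tau\Delta}{2\sigma^4}\Big)+o(1/k).
$$

Replacing $k$ by $k+1$ replaces $\Delta$ by $\Delta-\mu$. Hence, uniformly for bounded $\Delta$,

$$
\begin{aligned}
\frac{C_r(k+1,n)}{C_r(k,n)}&=1+\frac1k\Big(-\frac12+\frac{2\Delta\mu-\mu^2}{2\sigma^2}+\frac{\tau\mu}{2\sigma^4}+o(1)\Big)\\
&=1+\frac{\mu^2}{\sigma^2k}\Big(\frac n\mu+\gamma_r-1-k+o(1)\Big).
\end{aligned}\tag{13}
$$

Fix $0<\varepsilon<1/2$, and suppose that $n/\mu+\gamma_r$ is at distance at least $\varepsilon$ from the integers. Put $K=\lfloor n/\mu+\gamma_r\rfloor$. For all sufficiently large such $n$, the ratio (13) is greater than $1$ at $k=K-1$ and less than $1$ at $k=K$. By Theorem 2a, $K$ is then the unique maximum point.

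Next we show that $\mu$ is irrational. Since $r\ge2$, formula (12) expresses $\mu$ as a polynomial in $x$ with rational coefficients and degree $3(r-1)>0$. If $\mu$ were rational, $x$ would be algebraic. By (12), $T(x)$ would then be a nonzero algebraic number, and $e^{T(x)}=T(x)/x$ would be algebraic as well. This contradicts the Hermite–Lindemann theorem.

The sequence $n/\mu+\gamma_r$ is therefore equidistributed modulo $1$. Consequently, the set of $n$ for which the conclusion fails has upper density at most $2\varepsilon$. Since $\varepsilon$ was arbitrary, this set has density zero. □

## 7. Discussion

The expansion (13) explains why the conjecture requires an estimate as fine as (3). It is also valid for $r=1$, where $\mu_1=4$, $\sigma^2=16$, $\tau=160$ and $\gamma_1=5/4$. When $n=4k-1$, its term of order $1/k$ vanishes, so it does not distinguish between the two candidates. The strict inequality in Lemma 2 decides this case for every $k$.

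For $r\ge2$, neither candidate in Theorem 3 can be dropped in general. With $r=2$, the candidates are $1$ and $2$ for both $n=6$ and $n=7$. We have $C_2(1,n)=1$, and

$$
C_2(2,6)=\frac{45300}{46656}<1,\qquad C_2(2,7)=\frac{1008840}{823543}>1.
$$

Since $\gamma_2\approx1.18$, the case $n=6$ also shows that the exceptional set in Theorem 4 can be nonempty. We do not know whether it is finite.

Theorem 2 applies to the whole range of $k$, so it also covers weighted versions of the problem. For any $\lambda>0$, the proof of Theorem 3 locates the maximum of $\lambda^kC_r(k,n)$ between the same bounds, provided that $\theta$ is defined by $F(\theta)=1/\lambda$ and $\mu_r$ is replaced by $r+Z(\theta)$. Theorem 2a also shows that $C_r(k,n)/k!$, the normalizing sum for unlabelled clusterings, is strictly log-concave in $k$.
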